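\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FU}{\mathcal{F}_U}
\newcommand{\FV}{\bar{\mathcal{F}}_{\mathcal{V}}}

\begin{document}

\title{A Short Convergence Proof for Latent Structural Categorical Matrix Completion, with a Correction to the Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Categorical matrices can be completed by alternating between an assignment of rows to groups and a tensor of group representatives. The main theorem of Zhang and Lin asserts that their method of this type, TRC, satisfies a descent inequality and converges to a blockwise minimum point. We show that the theorem cannot be proved as stated: on an explicit $10\times24$ matrix, with the prescribed initialization, the assignments alternate forever. We give a short, self-contained proof of all its other assertions, with a linear rate added. The descent inequality holds, the representatives converge, and their limit forms a blockwise minimum point with every sufficiently late assignment. The full original statement follows when no row is tied at the limit. It also holds for all data once a threshold is added to the assignment step.
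\end{abstract}

\section{Introduction}
Matrix completion asks for the missing entries of a partially observed matrix with few latent factors. When the entries are unordered labels, such as nucleotides in sequencing reads, a natural model is that every row is a noisy copy of one of $k$ representative rows. Zhang and Lin \cite{ZL} fit this model by a double-loop method. Its inner loop, called TRC, decreases a least-squares objective $f(U,\V)$ by updating a representative tensor $\V$ and an assignment matrix $U$ in turn. Their main result \cite[Theorem~1]{ZL} makes two claims about the iterates:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item the objective decreases at step $t$ by at least $\frac12\|U^t(\V^{t+1}-\V^t)\|^2$, and so its values converge;
\item the whole sequence $\{(U^t,\V^t)\}$ converges to a blockwise minimum point.
\end{enumerate}

TRC is a relative of $k$-means, and several earlier analyses bear on it. With exact center updates, Selim and Ismail \cite{SI} obtain finite convergence from the finiteness of the set of partitions. For incomplete data, the $k$-POD method of Chi, Chi and Baraniuk \cite{CCB} uses the same objective and the same imputation as TRC, and is shown there to be monotone. The result closest to ours is that of Armacki et al.\ \cite{ABJK}, who treat complete data and gradient steps of a fixed size. By a subsequence argument and a trapping lemma, they prove that the centers converge and that all late clusterings form fixed points with the limit. Another line of work derives linear convergence by comparing the decrease in one step with the optimality gap. It goes back to Polyak \cite{Po}. Luo and Tseng \cite{LT} combine error bounds with the separation of stationary values, and Li and Pong \cite{LP} treat minima of finitely many functions. Our proof is an elementary instance of this second approach, although it invokes none of these results.

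The argument for (C2) in \cite{ZL} follows a convergent subsequence and its shifts, and it has two gaps. First, it infers convergence of the assignments from convergence of the representatives, although the assignment map is discontinuous at ties. Second, it infers convergence of a sequence from convergence of each fixed shift of a subsequence, which is not valid in general. Our proof avoids the second step. The first cannot be repaired, because \emph{claim \textup{(C2)} is false}. We therefore do not prove the theorem verbatim, and the one assertion that we must give up is the unconditional convergence of $\{U^t\}$.

Our contributions are the following.
\begin{itemize}[leftmargin=1.5em]
\item We prove (C1), the linear convergence of $\{\V^t\}$, and the blockwise minimality of every cluster point, for arbitrary data and any feasible start. This gives (C2) whenever $\{U^t\}$ converges, and in particular when there is no tie at the limit. The proof consists of one chain of inequalities and the fact that a convergent sequence in a finite set is eventually constant.
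\item We show that (C1) and (C2) hold without any hypothesis if reassignments of very small gain are skipped.
\item We give a counterexample to (C2) for TRC itself. It respects the initialization and the tie-breaking rule of \cite{ZL}, and it works for every choice of signs in the singular value decomposition (SVD).
\end{itemize}

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:trc} describes TRC and contains the convergence proof. Section~\ref{sec:safe} treats the thresholded method, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:form}

\subsection{Notations}
We keep the notation of \cite{ZL}. Thus $[n]=\{1,\dots,n\}$, $e_p$ is the $p$-th unit row vector, and $\|\cdot\|$ is the entrywise Euclidean norm. A third-order tensor $\V$ has fibers $\V_{pj:}$ and slices $\V_{p::}$, and its product with a matrix $U$ is given by $(U\V)_{i::}=\sum_pU_{ip}\V_{p::}$. For $\Omega\subseteq[n]\times[m]$ with complement $\Omega^c$, the operator $P_\Omega$ sets to zero all fibers indexed by $\Omega^c$.

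\subsection{Binary tensor representation}
The data are the entries indexed by $\Omega$ of an $n\times m$ matrix with labels in $[l]$. They are stored in $\cR\in\{0,1\}^{n\times m\times l}$, where $\cR_{ij:}=e_q$ if label $q$ is observed at $(i,j)$, and $\cR_{ij:}=0$ if $(i,j)\notin\Omega$. Let $\FU$ be the finite set of $n\times k$ matrices with rows in $\{e_1,\dots,e_k\}$. Let $\FV$ be the compact convex set of $k\times m\times l$ tensors whose fibers are probability vectors. The problem addressed by TRC is
\begin{equation}\label{P1}
\min_{U\in\FU,\ \V\in\FV}\ \Big\{f(U,\V):=\tfrac12\|P_\Omega(\cR-U\V)\|^2\Big\}.\tag{P1}
\end{equation}
We also use the least-squares value of a fixed assignment,
\[
g(U):=\min_{\V\in\mathbb{R}^{k\times m\times l}}f(U,\V),\qquad U\in\FU .
\]

\section{TRC: The iteration and its convergence}\label{sec:trc}

\subsection{The iteration}
TRC generates $\V^0,U^0,\V^1,U^1,\dots$ by the following rules.

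\textbf{Initialization.} Unfold $\cR$ into an $n\times ml$ matrix, and reshape its $k$ leading right singular vectors into a $k\times m\times l$ tensor. To obtain $\V^0$, replace each fiber by $e_q$, where $q$ is the position of its largest entry.

\textbf{Assignment step.} The matrix $U^t$ minimizes $f(\cdot,\V^t)$ over $\FU$. Row $i$ is placed in the group $p$ that minimizes $\sum_{j:(i,j)\in\Omega}\|\cR_{ij:}-\V^t_{pj:}\|^2$, and ties go to the smallest $p$.

\textbf{Representative step.} With $\hat\cR:=P_\Omega(\cR)+P_{\Omega^c}(U^t\V^t)$, the tensor $\V^{t+1}$ minimizes $\|\hat\cR-U^t\V\|^2$, and empty groups keep their slices. Let $J_p$ be the set of rows that $U^t$ places in group $p$. Since the mean minimizes a sum of squared distances,
\begin{equation}\label{eq:V}
\V^{t+1}_{p::}=\frac1{|J_p|}\sum_{i\in J_p}\hat\cR_{i::}\quad\text{if }J_p\ne\emptyset,
\qquad \V^{t+1}_{p::}=\V^t_{p::}\quad\text{if }J_p=\emptyset .
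\end{equation}

The conventions on ties and empty groups are those of \cite{ZL}. As in the analysis there, we study the infinite sequence, without the stopping test and the final rounding. The next proposition contains the only computation that the convergence proof needs.

\begin{proposition}\label{prop:step}
Let $(U^t,\V^t)\in\FU\times\FV$, and define $\V^{t+1}$ by \eqref{eq:V}. Then $\V^{t+1}\in\FV$, and
\begin{equation}\label{eq:chain}
f(U^t,\V^t)-f(U^t,\V^{t+1})\ \ge\ \frac12\|U^t(\V^{t+1}-\V^t)\|^2\ \ge\ \frac1n\big(f(U^t,\V^t)-g(U^t)\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $n_{pj}$ be the number of rows in $J_p$ that are observed in column $j$. If $n_{pj}=0$, then the fiber $(p,j)$ does not move and does not enter $f(U^t,\cdot)$. The sums below run over the other pairs. For such a pair, let $\mu_{pj}$ be the mean of the $n_{pj}$ observed fibers. Then \eqref{eq:V} reads
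\begin{equation}\label{eq:relax}
\V^{t+1}_{pj:}=\theta_{pj}\,\mu_{pj}+(1-\theta_{pj})\,\V^t_{pj:},\qquad \theta_{pj}:=n_{pj}/|J_p|\in[1/n,1],
\end{equation}
which shows that $\V^{t+1}\in\FV$. Expanding the squares about the means gives
\[
f(U^t,\V)=g(U^t)+\tfrac12\sum n_{pj}\|\V_{pj:}-\mu_{pj}\|^2\qquad\text{for all }\V .
\]
With $d_{pj}:=\frac12n_{pj}\|\V^t_{pj:}-\mu_{pj}\|^2$, the three members of \eqref{eq:chain} are therefore
\[
\sum\big(1-(1-\theta_{pj})^2\big)d_{pj},\qquad \sum\theta_{pj}\,d_{pj},\qquad \sum\frac1n\,d_{pj}.
\]
Finally, $1-(1-\theta)^2\ge\theta\ge1/n$ for $\theta\in[1/n,1]$.
\end{proof}

\subsection{Convergence analysis}
We use the same notion of optimality as \cite{ZL}.

\begin{definition}[Blockwise minimum point]
A pair $(U^*,\V^*)\in\FU\times\FV$ is a blockwise minimum point of \eqref{P1} if $\V^*$ minimizes $f(U^*,\cdot)$ over $\FV$ and $U^*$ minimizes $f(\cdot,\V^*)$ over $\FU$.
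\end{definition}

Write $f_t:=f(U^t,\V^t)$. The assignment step enters the proof only through two evident properties:
\begin{equation}\label{eq:U}
f_{t+1}\le f(U^t,\V^{t+1})\qquad\text{and}\qquad f_t-\min_{U\in\FU}f(U,\V^t)\to0 .
\end{equation}

\begin{theorem}\label{thm:main}
Run TRC from any $\V^0\in\FV$.
\begin{itemize}[leftmargin=2.5em]
\item[(i)] For all $t\ge0$ we have $f_t-f_{t+1}\ge\frac12\|U^t(\V^{t+1}-\V^t)\|^2$. Hence $\{f_t\}$ is non-increasing and has a limit $f^*$.
\item[(ii)] There is $\V^*\in\FV$ with $\|\V^t-\V^*\|=O\big((1-1/n)^{t/2}\big)$, and $(U^t,\V^*)$ is a blockwise minimum point of \eqref{P1} for all large $t$.
\item[(iii)] If $f(\cdot,\V^*)$ has a unique minimizer over $\FU$, then $\{(U^t,\V^t)\}$ converges to a blockwise minimum point of \eqref{P1}.
\end{itemize}
\end{theorem}

\begin{proof}
(i): By \eqref{eq:chain} and \eqref{eq:U},
\begin{equation}\label{eq:main}
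f_t-f_{t+1}\ \ge\ \frac12\|U^t(\V^{t+1}-\V^t)\|^2\ \ge\ \frac1n\big(f_t-g(U^t)\big)\ \ge\ 0 .
\end{equation}
Since $f_t\ge0$, the limit $f^*$ exists.

(ii): The left side of \eqref{eq:main} tends to zero, so $g(U^t)\to f^*$. But $g$ takes finitely many values, so $g(U^t)=f^*$ for all large $t$. For these $t$, \eqref{eq:main} gives
\[
f_{t+1}-f^*\le(1-1/n)(f_t-f^*).
\]
As the slices of empty groups do not move, \eqref{eq:main} also gives
\[
\|\V^{t+1}-\V^t\|^2\le\|U^t(\V^{t+1}-\V^t)\|^2\le2(f_t-f^*).
\]
The steps are thus dominated by a geometric series, and $\V^t$ converges to some $\V^*\in\FV$ at the stated rate.

Let $U^*$ be a matrix that occurs infinitely often in $\{U^t\}$. Since $\FU$ is finite, every $U^t$ with $t$ large is such a matrix. Taking limits along the occurrences of $U^*$ yields $f(U^*,\V^*)=f^*=g(U^*)$, so $\V^*$ minimizes $f(U^*,\cdot)$. By \eqref{eq:U}, every $U\in\FU$ satisfies $f(U,\V^*)=\lim_tf(U,\V^t)\ge f^*$, so $U^*$ minimizes $f(\cdot,\V^*)$.

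(iii): By (ii), $U^t$ equals the unique minimizer for all large $t$.
\end{proof}

\section{Thresholded TRC: Recovering the full statement}\label{sec:safe}
A small change to the algorithm removes the hypothesis in Theorem~\ref{thm:main}(iii). Fix any $\delta>0$. After $\V^{t+1}$ has been computed, the gain available from reassignment is
\[
\gamma_t:=f(U^t,\V^{t+1})-\min_{U\in\FU}f(U,\V^{t+1}).
\]
It can be read off from the distances that the assignment step already evaluates. \emph{Thresholded TRC} sets $U^{t+1}=U^t$ if $\gamma_t<\delta/(t+1)$, and performs the usual assignment step otherwise.

\begin{theorem}\label{thm:safe}
For all data and any $\V^0\in\FV$, thresholded TRC satisfies \textup{(C1)} and \textup{(C2)}.
\end{theorem}

\begin{proof}
Both properties in \eqref{eq:U} still hold, and hence so do parts (i) and (ii) of Theorem~\ref{thm:main}. Let $L$ be a common Lipschitz constant on $\FV$ for the finitely many quadratics $f(U,\cdot)$. For large $t$ the matrix $U^t$ minimizes $f(\cdot,\V^*)$, so $\gamma_t\le2L\|\V^{t+1}-\V^*\|$. This bound decays geometrically and is eventually below $\delta/(t+1)$. From then on $U^t$ is constant.
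\end{proof}

\section{A counterexample to convergence of the assignments}\label{sec:ex}
By \eqref{eq:relax}, a representative moves more slowly when its group contains many unobserved entries. We use four sparsely observed rows that always prefer the representative closer to its limit. On joining a group they slow it down, the other group catches up, and they leave again. The effect resembles the two-cycles of threshold networks under simultaneous updates \cite{GO}.

\subsection{Tensor representation of the instance}
Take $n=10$, $m=24$ and $k=l=2$. We encode a fiber $(v_1,v_2)$ by the number $v_1-v_2$, so that the labels become $\pm1$ and a missing entry becomes $0$. The data form the following matrix $S$, in which each of the last four displayed columns is repeated five times.
\[
\begin{array}{c|cc|cc|cccc}
 &1&2&3&4&5\text{--}9&10\text{--}14&15\text{--}19&20\text{--}24\\\hline
1&+&+&0&0&+&+&+&0\\
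2&-&-&+&+&+&+&+&0\\
3&0&0&-&-&+&+&0&+\\\hline
4&0&0&+&+&-&0&-&-\\
5&+&+&-&-&-&0&-&-\\
6&-&-&0&0&0&-&-&-\\\hline
7&+&-&0&0&0&0&0&0\\
8&-&+&0&0&0&0&0&0\\
9&0&0&+&-&0&0&0&0\\
10&0&0&-&+&0&0&0&0
\end{array}
\]
The slice $\V^t_{p::}$ is encoded by a vector $x^t_p\in[-1,1]^{24}$. The encoding is linear, and it doubles squared distances between probability vectors. Hence \eqref{eq:relax} applies to $x_p^t$, and row $i$ joins the group $p$ of least \emph{cost} $\sum_{j:S_{ij}\ne0}(S_{ij}-x^t_{pj})^2$.

\subsection{The initialization}
We use the Perron--Frobenius theorem \cite[Section~8.4]{HJ} in the following form. The spectral radius of an irreducible nonnegative matrix is a simple eigenvalue with a positive eigenvector, and no other eigenvalue has a positive eigenvector. Vectors of length $24$ are listed below by their values on the six blocks of columns $1$--$2$, $3$--$4$, $5$--$9$, $10$--$14$, $15$--$19$ and $20$--$24$.

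\begin{proposition}\label{prop:init}
For every SVD of the unfolded data, the initialization gives
\[
x^0_1=\pm(1,1,1,1,-1,-1),\qquad x^0_2=\pm(-1,1,1,1,1,1),
\]
where the two signs depend on the SVD chosen.
\end{proposition}

\begin{proof}
Let $A$ be the $10\times48$ unfolding of $\cR$, and let $G=AA^\top$. An eigenvector $w$ of $G$ with positive eigenvalue corresponds to a right singular vector proportional to $A^\top w$, whose encoding is $S^\top w$. If $S^\top w$ has no zero entry, then the initialization rounds it to its sign vector. The entry $G_{ii'}$ counts the columns in which rows $i$ and $i'$ show the same label:
\[
G=\left(\begin{array}{ccc|ccc|cccc}
17&15&10&0&2&0&1&1&0&0\\
15&19&10&2&0&2&1&1&1&1\\
10&10&17&0&2&0&0&0&1&1\\\hline
0&2&0&17&15&10&0&0&1&1\\
2&0&2&15&19&10&1&1&1&1\\
0&2&0&10&10&17&1&1&0&0\\\hline
1&1&0&0&1&1&2&0&0&0\\
1&1&0&0&1&1&0&2&0&0\\
0&1&1&1&1&0&0&0&2&0\\
0&1&1&1&1&0&0&0&0&2
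\end{array}\right).
\]
The two orthogonal subspaces $E_\pm=\{(a,b,c,\pm a,\pm b,\pm c,z,z,\pm z,\pm z)\}$ are invariant under $G$. In the coordinates $(a,b,c,z)$, the matrix $G$ acts on them by
\[
M_+=\begin{pmatrix}17&17&10&2\\17&19&12&4\\10&12&17&2\\1&2&1&2\end{pmatrix},\qquad
M_-=\begin{pmatrix}17&13&10&2\\13&19&8&0\\10&8&17&-2\\1&0&-1&2\end{pmatrix}.
\]
The positive eigenvector of $M_+$ gives a positive eigenvector $w_+\in E_+$ of $G$. As $G$ is irreducible, its eigenvalue $\lambda_+$ is simple and is the largest eigenvalue of $G$. In the coordinates $(a-c,\,b,\,c-z,\,z)$, the matrix $M_-$ becomes
\[
\begin{pmatrix}7&5&0&4\\13&19&21&21\\9&8&27&23\\1&0&0&2\end{pmatrix},
\]
which is nonnegative and irreducible. So the largest eigenvalue $\lambda_-$ of $G$ on $E_-$ has an eigenvector $w_-$ with $a>c>0$ and $b>0$. The Rayleigh quotient at $(a,b,c,z)=(1,1,1,0)$ in $E_-$ shows that
\[
\lambda_+>\lambda_-\ge115/3>38 .
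\]
Since $G$ is positive semidefinite with trace $114=3\cdot38$, its other eigenvalues are below $38$. Thus, up to scaling, $w_+$ and $w_-$ are the first and second eigenvectors of $G$.

It remains to find the signs of
\begin{align*}
S^\top w_+&=(a-c,\ a-c,\ c,\ a+b,\ -c,\ -a-b),\\
S^\top w_-&=(a+c-2b,\ 2b-a-c,\ 2a+2b+c,\ a+b+2c,\ 2a+2b+c,\ a+b+2c),
\end{align*}
where each line uses the coordinates of its own eigenvector. The eigenvalue equations for $M_+$ and $M_-$ give, respectively,
\[
(\lambda_+-7)(a-c)=5b>0,\qquad(\lambda_--8)(2b-a-c)=7a+b-3c>0 .
\]
This determines all the signs, and they are as claimed.
\end{proof}

\subsection{The iterates}

\begin{theorem}\label{thm:ex}
On this instance, for every choice of SVD, TRC places rows $7$--$10$ in group $1$ at all even times and in group $2$ at all odd times. Hence $\{U^t\}$ does not converge, and \textup{(C2)} is false.
\end{theorem}

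\begin{proof}
By Proposition~\ref{prop:init}, the vectors $x^0_1$ and $x^0_2$ agree on one of the column sets $\{5,\dots,14\}$ and $\{15,\dots,24\}$. Call the other set $D$. On $D$, one group $\alpha$ has all entries equal to $1$, and the other group $\beta$ has all entries equal to $-1$. We show by induction that, for every $t$,
\begin{enumerate}[(a)]
\item $x^t_{\alpha j}\ge x^t_{\beta j}$ for all $j\ge5$, with $x^t_{\alpha j}=1$ and $x^t_{\beta j}=-1$ for $j\in D$;
\item for each group $p$, we have $x^t_{p1}=x^t_{p2}$ and $x^t_{p3}=x^t_{p4}$, and these four entries have a common absolute value $r^t_p>0$.
\end{enumerate}
Both statements hold at $t=0$, with $r^0_1=r^0_2=1$. Suppose that they hold at time $t$.

Each of rows $1$--$3$ is observed in at least five columns of $D$, and each such column favors $\alpha$ by $4$ in cost. No column $j\ge5$ favors $\beta$, and each of the first four columns favors $\beta$ by at most $4$. Since $5\cdot4>4\cdot4$, rows $1$--$3$ join $\alpha$. In the same way, rows $4$--$6$ join $\beta$. By (b), each of rows $7$--$10$ has cost
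\[
(1-r^t_p)^2+(1+r^t_p)^2=2+2(r^t_p)^2
\]
in group $p$. These four rows therefore all join the group with the smaller $r^t_p$, and they join group $1$ if $r_1^t=r_2^t$.

Now apply \eqref{eq:relax}. For $j\ge5$, the entry $x_{\alpha j}^t$ moves toward $1$ and $x_{\beta j}^t$ moves toward $-1$, which preserves (a). In each column $j\le4$, each of the row sets $1$--$3$, $4$--$6$ and $7$--$10$ has exactly one entry $+1$ and one entry $-1$. So the observed mean is $0$ in both groups. The weight $\theta_{pj}$ is $4/7$ in the group that contains rows $7$--$10$, and $2/3$ in the other. Thus (b) is preserved, and $r_p^t$ is multiplied by $3/7$ in the former group and by $1/3$ in the latter.

This completes the induction. It also shows that the pair $(r_1^t,r_2^t)$ evolves by
\[
(r,r)\ \xrightarrow{\ \text{rows 7--10 in group 1}\ }\ \Big(\frac{3r}7,\frac r3\Big)\ \xrightarrow{\ \text{rows 7--10 in group 2}\ }\ \Big(\frac r7,\frac r7\Big).
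\]
Starting from $(1,1)$, this pattern repeats forever.
\end{proof}

\begin{remark}
Stopping the iteration does not rescue (C2). Since $r^t_p>0$ while the observed means in the first four columns are $0$, no iterate is a blockwise minimum point. Moreover, oscillation can occur without any tie along the way. If the first four entries of $x^0_1$ are multiplied by $9/10$, then the same induction applies, and $r^t_1/r^t_2$ alternates between $9/10$ and $81/70$.
\end{remark}

\section{Conclusion}\label{sec:concl}
Each representative step of TRC closes at least a fraction $1/n$ of the gap to the best value for the current assignment, and there are only finitely many such values. These two facts give linear convergence of the representatives and blockwise minimality of every cluster point. The remaining assertion of \cite[Theorem~1]{ZL}, convergence of the assignments, fails in general. It holds when no row is tied at the limit, and it always holds for the thresholded method. Our rate is asymptotic, and a useful bound on the time at which the linear phase begins is left for future work.

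\end{document}
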